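# On Sharp Pollaczek-Khinchine Bounds for Markovian Peer-to-Peer Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Markovian model of a peer-to-peer (P2P) network, Poisson jobs with exponential sizes are served by the pooled capacity of servers that form an $M/M/\infty$ queue. The mean queue length $L$ of a stable system lies between the $M/M/1$ value $L_1$ and $L_2=(1+r)L_1$, where $r$ is the mean number of jobs that a server can complete in its lifetime. Zhang, Lee, Ye and Hu approximated $L$ by a convex combination of these bounds, with a weight that depends only on the job arrival rate and the distribution of the service rate. We determine the best possible bounds of this form. We prove that $L$ is at least the sum of $L_1$ and the mean content of the corresponding fluid queue, which is explicit. As $r$ grows at fixed load and fixed mean number of servers, the true weight falls monotonically from 1 to the weight of this lower bound. We also prove that $L_2-L$ is less than $-\zeta(1/2)=1.4603\ldots$ times the product of the standard deviation of the service rate and the mean server lifetime, and that this constant is optimal. For the mean backlog, the additive lower bound extends to all job sizes with a finite second moment.

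## I. Introduction

A P2P system draws its capacity from its users, who join and leave at will. A job in such a system waits for two reasons. Jobs arrive at random and have random sizes, as in any queue. In addition, the number of servers sometimes falls below the offered load, and work then accumulates however regularly it arrives.

Each effect can be computed when it acts alone: the first by the Pollaczek-Khinchine (P-K) formula, and the second by a fluid queue. No closed form is known for the two together. In this paper we show that, with Poisson server arrivals and exponential lifetimes, their joint effect on the mean queue length is never smaller than the sum of the separate effects.

### A. Previous work

Let jobs arrive at rate $\lambda_c$, and let each server complete jobs at rate $\mu_c$. Servers arrive at rate $\lambda_s$ and have mean lifetime $1/\mu_s$. Write $\rho_c=\lambda_c/\mu_c$, $\rho_s=\lambda_s/\mu_s$ and $r=\mu_c/\mu_s$. For $\rho_c<\rho_s$, Li, Chen, Lee and Li [1] conjectured that

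$$
L_1=\frac{\rho_c}{\rho_s-\rho_c}<L<(1+r)L_1=L_2. \tag{1}
$$

Zhang, Lee, Ye and Hu [2] identified $L_1$ and $L_2$ as the limits of very small and very large service rate fluctuation; see also [3]. They argued that $L$ lies between these limits by means of a Taylor approximation of the service time. They then wrote

$$
L=(1-\alpha)L_1+\alpha L_2=(1+r\alpha)L_1 \tag{2}
$$

and obtained an approximate P-K formula by replacing $\alpha$ with $\Pr\{n_s\le\rho_c\}/\Pr\{n_s\le\rho_s\}$, where $n_s$ is the Poisson number of servers. This raises the question of what $\rho_c$ and $\rho_s$ actually determine about $\alpha$.

General methods give only partial answers. Jensen's inequality, as in Rolski's proof of Ross's conjecture [4], removes either source of randomness. It bounds $L$ below by the *maximum* of the $M/M/1$ and fluid means. Drift identities express $L$ through the state of the environment at times of unused service; see [1, eq. (28)] for this model and Grosof, Hong and Harchol-Balter [5] for finite environments. The difficulty is to control that term, since the number of servers is unbounded.

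The fluid queue is solved by the spectral method of Anick, Mitra and Sondhi [6], extended by Mitra [7] and by van Doorn and Scheinhardt [8]. Splitting a queue into a fluid component and a short-term component is familiar from ATM multiplexing [9]. We know of no earlier proof that the two separately computed means add up to a lower bound for the P2P queue.

### B. Our approach and contribution

The following results hold whenever $0<\rho_c<\rho_s$.

1. We prove that $L\ge L_1+rB$, where $B=B(\rho_c,\rho_s)$ is the mean fluid backlog, given by the finite sum (16). For fixed $\rho_c$ and $\rho_s$, the weight $\alpha$ is nonincreasing in $r$, with limits $1$ and $\alpha_*=B/L_1$. Thus $\alpha_*\le\alpha\le1$ are the best bounds on $\alpha$ in terms of $\rho_c$ and $\rho_s$. We also give an upper bound strictly below $L_2$, whose weight depends on $r$.

2. For every $\rho_s$, we find the exact supremum of $(L_2-L)/r$. It gives
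$$
L_2-|\zeta(1/2)|\,\frac{\sigma[\mu]}{\mu_s}<L<L_2,
$$
where $\sigma[\mu]=\mu_c\sqrt{\rho_s}$ is the standard deviation of the service rate and $\zeta$ is the Riemann zeta function. The constant is optimal. Unlike the interval (1), this one has bounded width at saturation.

3. For Poisson jobs of general size, we fix the mean and the finite variance of the work arriving per unit time. The infimum of the mean backlog is then exactly the P-K mean plus $B$. The maximum is attained by jobs of constant size.

All three results follow from one comparison theorem: the gap between the upper bound and the mean backlog increases with the Laplace exponent of the input. The idea resembles the transform ordering used for the single characteristic root of the $GI/M/1$ queue [10]. Here there are many roots, and the main task is to show that each acts on the mean in the same direction. We reduce this to a determinant inequality, which we prove using an observation of Hamaker, Pechenik, Speyer and Weigandt on Schubert polynomials [11]. The proofs do not assume (1).

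Section II derives the characteristic roots, and Section III proves the comparison theorem. Section IV obtains the bounds, and Section V concludes.

## II. Markov Model of P2P Networks

### A. System description

We take the mean server lifetime as the unit of time, and the work done by one server in that time as the unit of work. Then $n_s(t)$ is a stationary birth-death process with birth rate $\rho_s$ and death rate $n$ in state $n$. The backlog drains at rate $n_s(t)$.

An *input* $X(t)$ is the sum of a drift at rate $d\ge0$ and a compound Poisson process with finite jump measure $\nu$ on $(0,\infty)$. It is independent of the servers. We use the following notation:

- Load: $\rho_c=d+\int x\,\nu(dx)$. We always assume $0<\rho_c<\rho_s$, and put $\delta=\rho_s-\rho_c$.
- Variance rate: $v=\int x^2\nu(dx)$, always assumed finite.
- Laplace exponent: $\varphi(\theta)=d\theta+\int(1-e^{-\theta x})\,\nu(dx)$.

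The function $\varphi$ is nondecreasing, and $\varphi(\theta)/\theta$ is nonincreasing from $\rho_c$ to $d$. Since $n_s$ is reversible, the stationary backlog satisfies

$$
W\overset{d}{=}\sup_{t\ge0}\,[X(t)-S(t)],\qquad S(t)=\int_0^t n_s(t')\,dt'. \tag{3}
$$

For a constant service rate $c>\rho_c$, the classical P-K formula states that

$$
E\sup_{t\ge0}\,[X(t)-ct]=\frac{v}{2(c-\rho_c)}. \tag{4}
$$

We define the *gap* of an input by

$$
\Delta=\frac{\rho_c+v/2}{\delta}-E[W]. \tag{5}
$$

In the model of [1], [2], jobs arrive at rate $r\rho_c$ and have exponential sizes of mean $1/r$. Hence $v=2\rho_c/r$, and $L=rE[W]$ by the memoryless property. For this *exponential input*,

$$
\varphi(\theta)=\frac{\rho_c\theta}{1+\theta/r},\qquad L=L_2-r\Delta,\qquad \alpha=1-\frac{\Delta}{L_1}. \tag{6}
$$

### B. A finite population of peers

We approximate the servers by $M>\rho_s$ independent peers. Each goes offline at rate 1 and comes online at rate $\eta=\rho_s/(M-\rho_s)$. The number online, still written $n_s$, is binomial with mean $\rho_s$ and variance $\rho_s/(1+\eta)$. Its generator is

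$$
Ag(n)=[\rho_s+\eta(\rho_s-n)]\,[g(n+1)-g(n)]+n\,[g(n-1)-g(n)].
$$

The original model corresponds to $M=\infty$ and $\eta=0$. Let $W_M$ be the stationary backlog with $M$ peers.

**Lemma 1.** *For every input, $E[W]<\infty$ and $E[W_M]\to E[W]$ as $M\to\infty$.*

*Proof.* Fix $\rho_c<c<c'<\rho_s$. Choose $y\in(0,1)$ and $M_0$ such that $\rho_s/(1/y+\eta)\ge c'$ for $M_0\le M\le\infty$. With $\theta=(1-y)(1/y+\eta)$, we have

$$
(A-\theta n)y^n=-\rho_s(1+\eta)(1-y)y^n\le-c'\theta y^n.
$$

Therefore $E[e^{-\theta S(t)}y^{n_s(t)}]\le e^{-c'\theta t}$. Since $E[y^{-n_s}]\le e^{\rho_s(1/y-1)}$, the Cauchy-Schwarz inequality gives $E[e^{-\theta S(t)/2}]\le Ce^{-c'\theta t/2}$, with $C$ independent of $M$. For an integer $T\ge0$,

$$
E\sup_{t\ge T}[X(t)-S(t)]^+\le E\sup_{t\ge T}[X(t)-ct]^+ +\frac2\theta\sum_{j\ge T}E\big[e^{\theta(c(j+1)-S(j))/2}\big].
$$

Both terms are finite and tend to zero as $T\to\infty$, uniformly in $M\ge M_0$. For the first term, this follows from (4) and dominated convergence.

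On a fixed interval $[0,T]$, the server process converges in total variation. Indeed, its initial law and transition rates converge, and the limit does not explode. The supremum in (3) over $[0,T]$ is at most $X(T)$, which is integrable and independent of the servers. Its expectation therefore converges, and the lemma follows. ∎

### C. Balance equation and characteristic roots

From now on $M$ is finite and large enough that $E[W_M]<\infty$. When the backlog is zero, capacity is unused at rate $(n_s-d)^+$. Put

$$
u(n)=\frac{(n-d)^+}{\delta}\Pr\{W_M=0,\ n_s=n\},\qquad \ell_M=\sum_n n\,u(n).
$$

Between input jumps, the backlog moves at rate $d-n_s+(n_s-d)^+\mathbf 1\{W_M=0\}$. Stationarity of $e^{-\theta W_M}g(n_s)$ gives, for every $\theta>0$ and every function $g$,

$$
E\Big[e^{-\theta W_M}\big\{Ag(n_s)+(\theta n_s-\varphi(\theta))g(n_s)\big\}\Big]=\theta\delta\sum_n u(n)g(n). \tag{7}
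$$

The next lemma is the form of the drift identity of [1], [5] that we need.

**Lemma 2.** *The vector $u$ is a probability distribution, and*

$$
\Delta=\lim_{M\to\infty}(\ell_M-\rho_s-1). \tag{8}
$$

*Proof.* Take $g=1$ in (7), divide by $\theta$, and use $\varphi(\theta)/\theta=\rho_c-v\theta/2+o(\theta)$. The constant terms give $\sum_n u(n)=1$. The linear terms give $E[W_M(n_s-\rho_c)]=v/2$.

Next take $g(n)=n-\rho_s$, for which $Ag=-(1+\eta)g$. The linear terms of (7) give

$$
(1+\eta)E[W_M(n_s-\rho_s)]+\frac{\rho_s}{1+\eta}=\delta(\ell_M-\rho_s).
$$

Combining the two identities yields

$$
\ell_M-\rho_s=(1+\eta)\Big(\frac{v}{2\delta}-E[W_M]\Big)+\frac{\rho_s}{(1+\eta)\delta}.
$$

By Lemma 1, the right side tends to $\Delta+1$. ∎

We now choose $\theta$ and $g$ so that the left side of (7) vanishes, using product eigenvectors as in [6]. For $0<\xi<1$, put

$$
\theta(\xi)=\frac{(1-\xi)(\eta+\xi)}{\xi},\qquad h_k(\xi)=\frac{(M-k)\eta}{\eta+\xi}-\frac{k\xi}{1-\xi}.
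$$

For $0\le k\le M$ and $\xi\ge0$, define a polynomial $P_k(\xi)$ in $x$ and a function $g_{k,\xi}$ by

$$
P_k(\xi)=(\xi+\eta x)^k(1-\xi x)^{M-k}=\sum_{n=0}^M\binom Mn g_{k,\xi}(n)(-x)^{M-n}. \tag{9}
$$

The *nodes* of the input are

$$
\xi_k=\sup\Big\{\xi\in(0,1):\ h_k(\xi)>\frac{\varphi(\theta(\xi))}{\theta(\xi)}\Big\},\qquad 1\le k\le M, \tag{10}
$$

where the supremum of the empty set is 0. Since $h_{k+1}<h_k$, they satisfy $1\ge\xi_1\ge\dots\ge\xi_M\ge0$. Increasing $\varphi$ can only decrease them.

**Lemma 3.** *For $0<\xi<1$ and $0\le k\le M$,*

$$
(A+\theta(\xi)n)\,g_{k,\xi}=\theta(\xi)h_k(\xi)\,g_{k,\xi}. \tag{11}
$$

*Moreover, $\sum_n u(n)g_{k,\xi_k}(n)=0$ for $1\le k\le M$.*

*Proof.* For one peer, with states ordered as (offline, online), the operator in (11) is

$$
\begin{pmatrix}-\eta&\eta\\1&\theta(\xi)-1\end{pmatrix}.
$$

Its right eigenvectors are $(-\eta,\xi)$ and $(\xi,1)$, with eigenvalues $-(\eta+\xi)$ and $\eta(1-\xi)/\xi$. Take the tensor product of $k$ copies of the first and $M-k$ copies of the second, and average over permutations of the peers. The result is $g_{k,\xi}$, and the eigenvalues add. This proves (11).

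For $k\ge1$, the function $h_k$ decreases strictly from $M-k$ to $-\infty$. The right side of the inequality in (10) is continuous and nondecreasing in $\xi$, and starts from $d$. If $M-k>d$, then $\xi_k$ is the unique point where the two sides agree, and the claim follows from (7) and (11). If $M-k\le d$, then $\xi_k=0$. The function $g_{k,0}$ is supported at $n=M-k$, where $u$ vanishes. ∎

## III. Input Fluctuation and the Gap

### A. A determinant inequality

For polynomials $Q_0,\dots,Q_M$ of degree at most $M$, let $[Q_0,\dots,Q_M]$ be the determinant whose row $k$ lists the coefficients of $1,x,\dots,x^M$ in $Q_k$.

**Lemma 4.** *Let $z_0\ge\dots\ge z_M\ge0$ and $m_0,\dots,m_M\in\{0,\dots,M\}$. Suppose that either $m_k-k\in\{-1,0\}$ for all $k$, or $m_k-k\in\{0,1\}$ for all $k$. Then*

$$
[P_{m_0}(z_0),\dots,P_{m_M}(z_M)]\ge0.
$$

*If $m_k=k$ for all $k$, the determinant is at least $\eta^{M(M+1)/2}$.*

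*Proof.* Let $s_i$ interchange the variables $x_i$ and $x_{i+1}$, and define

$$
\partial_i f=\frac{f-s_if}{x_i-x_{i+1}},\qquad Z_p=x_1^{p-1}x_2^{p-2}\cdots x_{p-1},\qquad \Omega_pf=\frac{\sum_w\operatorname{sgn}(w)\,wf}{\prod_{i<j\le p}(x_i-x_j)},
$$

where $w$ runs over the permutations of $x_1,\dots,x_p$. Note that $\Omega_pZ_p=1$. We use one standard fact [12, Ch. II]: a product of $\binom p2$ operators chosen from $\partial_1,\dots,\partial_{p-1}$ is either zero or $\Omega_p$.

Let $\mathcal C_p$ be the set of nonnegative linear combinations of the polynomials $\partial_{i_1}\cdots\partial_{i_l}Z_p$, with $l\ge0$ and all indices below $p$. The nonzero generators are the Schubert polynomials, and they are homogeneous. By the stated fact, every member of $\mathcal C_p$ has a nonnegative constant term.

*1. Two operations on the cones.* Let $\nabla=\sum_i\partial/\partial x_i$. As observed in [11], $\nabla$ commutes with each $\partial_i$, and

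$$
\nabla Z_p=\sum_{i<p}(p-i)\frac{Z_p}{x_i}=\sum_{i<p}(p-i)\,\partial_iZ_p.
$$

Thus $\nabla\mathcal C_p\subset\mathcal C_p$. By Taylor's formula, adding the same number $a\ge0$ to every variable preserves $\mathcal C_p$.

Next, let $p\ge2$, $H\in\mathcal C_{p-1}$ and $e\in\{p-2,p-1\}$. Then

$$
x_1^e\,H(x_2,\dots,x_p)\in\mathcal C_p. \tag{12}
$$

For $H=Z_{p-1}$, this polynomial is $\partial_1Z_p$ or $Z_p$. The general case follows because $\partial_2,\dots,\partial_{p-1}$ commute with multiplication by $x_1$.

*2. Products with ordered shifts.* Let $0\le a_1\le\dots\le a_p$, and let $e_i\in\{p-i-1,p-i\}$ be nonnegative. We claim that

$$
\prod_{i=1}^p(x_i+a_i)^{e_i}\in\mathcal C_p. \tag{13}
$$

This is trivial for $p=1$. By induction, $H=\prod_{i=2}^p(x_{i-1}+a_i-a_1)^{e_i}$ lies in $\mathcal C_{p-1}$. Apply (12) with $e=e_1$, and then add $a_1$ to every variable. This gives (13).

*3. A nonnegative pairing.* Put $N=M+1$. For polynomials $F$ and $G$ in $N$ variables, define

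$$
\langle F,G\rangle=\Omega_N\big[F(x_1,\dots,x_N)\,G(-x_N,\dots,-x_1)\big]\Big|_{x=0}.
$$

For any $f$ and $h$, the polynomial $f\,\partial_ih-h\,\partial_if$ is symmetric in $x_i$ and $x_{i+1}$, so $\Omega_N$ annihilates it when $i<N$. Consequently,

$$
\langle\partial_iF,G\rangle=\langle F,\partial_{N-i}G\rangle,\qquad 1\le i<N.
$$

Only terms of degree $\binom N2$ contribute to the pairing. Hence $\langle Z_N,G\rangle=G(0)$. Likewise $\langle F,Z_N\rangle=F(0)$, because negating and reversing the variables each contribute the sign $(-1)^{\binom N2}$.

Suppose that one of $F,G$ lies in $\mathcal C_N$ and the other in $\mathcal C_{N+1}$. Expand the former in generators, and move its divided differences to the latter. The pairing becomes a nonnegative combination of constant terms of members of $\mathcal C_{N+1}$. Thus $\langle F,G\rangle\ge0$.

*4. The determinant.* We have

$$
[Q_0,\dots,Q_M]=\Omega_N\Big[\prod_{i=1}^NQ_{N-i}(x_i)\Big]\Big|_{x=0},
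$$

since both sides are alternating and multilinear, and both equal 1 when $Q_k=x^k$. By continuity we may assume $z_M>0$. The determinant in the lemma is then

$$
\langle F,G\rangle\prod_{k=0}^M\eta^{m_k}z_k^{M-m_k},
$$

where

$$
F=\prod_{i=1}^N\Big(x_i+\frac{z_{N-i}}{\eta}\Big)^{m_{N-i}},\qquad G=\prod_{i=1}^N\Big(x_i+\frac1{z_{i-1}}\Big)^{M-m_{i-1}}.
$$

In both products the shifts are nondecreasing in $i$. If $m_k-k\in\{-1,0\}$, then (13) gives $F\in\mathcal C_N$. It also gives $G\in\mathcal C_{N+1}$, after appending a factor with exponent zero. If $m_k-k\in\{0,1\}$, the roles are exchanged. Step 3 proves nonnegativity.

Finally, if $m_k=k$, the homogeneous part of $F$ of highest degree is $Z_N$. Hence $F-Z_N\in\mathcal C_N$, and $\langle F,G\rangle\ge G(0)=\prod_kz_k^{-(M-k)}$. This proves the last assertion. ∎

### B. Influence of input fluctuation

Call $\boldsymbol\xi=(\xi_1,\dots,\xi_M)$ *ordered* if $1\ge\xi_1\ge\dots\ge\xi_M\ge0$. For such a vector, Lemma 4 gives

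$$
\tau(\boldsymbol\xi)=[P_0(1),P_1(\xi_1),\dots,P_M(\xi_M)]>0.
$$

So there is a unique linear functional $U_{\boldsymbol\xi}$ on polynomials of degree at most $M$ that equals 1 on $P_0(1)$ and vanishes on every $P_k(\xi_k)$. Define $R(\boldsymbol\xi)=U_{\boldsymbol\xi}(P_1(1))$.

By (9), $g_{0,1}=1$ and $g_{1,1}(n)=(1+\eta)(n-\rho_s)/M$. Therefore any probability distribution that annihilates all the functions $g_{k,\xi_k}$ has mean

$$
\rho_s+\frac{M}{1+\eta}R(\boldsymbol\xi). \tag{14}
$$

By Lemma 3, this expression equals $\ell_M$ at the nodes of an input.

**Lemma 5.** *If $\boldsymbol\xi$ and $\boldsymbol\xi'$ are ordered and $\xi'_k\le\xi_k$ for all $k$, then $R(\boldsymbol\xi')\ge R(\boldsymbol\xi)$.*

*Proof.* Changing the coordinates in the order $M,M-1,\dots,1$ keeps every intermediate vector ordered. We may therefore assume that only coordinate $j$ changes. Abbreviate $P_k=P_k(\xi_k)$ for $k\ge1$, and expand

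$$
P_1(1)=R(\boldsymbol\xi)P_0(1)+\sum_{k=1}^M\beta_kP_k.
$$

Applying $U_{\boldsymbol\xi'}$ gives $R(\boldsymbol\xi')-R(\boldsymbol\xi)=\beta_j\,U_{\boldsymbol\xi'}(P_j)$. By Cramer's rule, followed in each case by $j-1$ row exchanges,

$$
\beta_j=\frac{(-1)^{j-1}}{\tau(\boldsymbol\xi)}\,[P_0(1),P_1(1),P_1,\dots,P_{j-1},P_{j+1},\dots,P_M],
$$

$$
U_{\boldsymbol\xi'}(P_j)=\frac{(-1)^{j-1}}{\tau(\boldsymbol\xi')}\,[P_1,\dots,P_j,P_j(\xi'_j),P_{j+1},\dots,P_M].
$$

The nodes are nonincreasing in both determinants. The first has $m_k-k\in\{-1,0\}$, and the second has $m_k-k\in\{0,1\}$. Both are nonnegative by Lemma 4, and the two signs cancel. ∎

**Theorem 1.** *Fix $\rho_s$.*

*(a) If two inputs satisfy $\varphi\le\tilde\varphi$ on $(0,\infty)$, then their gaps satisfy $\Delta\le\tilde\Delta$. Their loads need not be equal.*

*(b) Every input satisfies $0<\varphi(\theta_*)\le\Delta\le\varphi(\infty)$, where $\theta_*$ is the unique root in $(0,1)$ of*

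$$
\frac{\rho_s}{1-\theta}-\frac{1-\theta}{\theta}=\frac{\varphi(\theta)}{\theta}. \tag{15}
$$

*Proof.* (a) By (10), $\tilde\xi_k\le\xi_k$ for every $k$. Lemma 5 and (14) give $\ell_M\le\tilde\ell_M$. Now apply (8).

(b) We compare with a constant $q>0$. Define ordered nodes $\xi_k^q$ by (10), with $q$ in place of $\varphi$, and put $\xi_0^q=M\eta/(M\eta+q)$. Then $\xi_M^q=0$. For $0\le k<M$, the nodes are distinct, and (11) gives

$$
(A-q)g_{k,\xi_k^q}=-\theta(\xi_k^q)\,n\,g_{k,\xi_k^q}.
$$

The generator $A$ is self-adjoint with respect to its binomial stationary law $\pi$. These functions are therefore orthogonal for the weight $n\pi(n)$. It follows that the probability distribution proportional to

$$
n\,\pi(n)\,g_{0,\xi_0^q}(n)=n\,\pi(n)\,(\xi_0^q)^{M-n}
$$

annihilates $g_{k,\xi_k^q}$ for $1\le k<M$. It also annihilates $g_{M,0}$, which is supported at $n=0$. This distribution is a size-biased binomial law with odds $\eta+q/M$. So the value of (14) at $\boldsymbol\xi^q$ is

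$$
1+(M-1)\frac{\eta+q/M}{1+\eta+q/M}\ \longrightarrow\ 1+\rho_s+q.
$$

If $q=\varphi(\infty)$ is finite, then $\xi_k^q\le\xi_k$. Lemma 5 and (8) give $\Delta\le q$.

For the lower bound, the left side of (15) increases strictly from $-\infty$ to $\infty$, and the right side is nonincreasing. Hence $\theta_*$ exists and is unique. Fix $0<t<\theta_*$ and take $q=\varphi(t)$. As $M\to\infty$,

$$
\theta(1-t)\to t,\qquad h_1(1-t)\to\frac{\rho_s}{1-t}-\frac{1-t}{t}<\frac{\varphi(t)}t.
$$

For large $M$, all nodes are thus at most $1-t$. Every positive node then has $\theta(\xi_k)\ge1-\xi_k\ge t$, so $\varphi(\theta(\xi_k))\ge q$. Hence $\xi_k\le\xi_k^q$ for all $k$. Lemma 5 and (8) give $\Delta\ge\varphi(t)$, and we let $t\uparrow\theta_*$. ∎

## IV. Sharp P-K Bounds of Mean Queue Length

### A. Fluid backlog

Every input has $\varphi(\theta)\le\rho_c\theta$. By Theorem 1, the fluid input $X(t)=\rho_ct$ has the largest gap among inputs of load $\rho_c$. We compute its mean backlog by the method of [6]–[8], and include the short proof for completeness.

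For integers $0\le k<\rho_c$, let $\omega_k$ be the positive root of

$$
(\rho_c-k)\omega^2-(\rho_s-\rho_c+2k)\omega-k=0.
$$

In particular, $\omega_0=1/L_1$.

**Lemma 6.** *The mean backlog of the fluid input is*

$$
B=\sum_{0\le k<\rho_c}\omega_k^{k-1}\exp\Big(-\frac{\rho_s\omega_k}{1+\omega_k}\Big)\prod_{\substack{0\le j<\rho_c\\ j\ne k}}\frac{\omega_j}{|\omega_j-\omega_k|}, \tag{16}
$$

*so its gap is $L_1-B$. If a sequence of inputs has loads at most $\rho_c$ and tending to $\rho_c$, and has $v\to0$, then its gaps tend to $L_1-B$.*

*Proof.* Put $y_k=1/(1+\omega_k)$. The quadratic equation becomes $k=(1-y_k)(\rho_c-\rho_sy_k)$, which shows that $\omega_k$ is strictly increasing in $k$. Define $f_k$ by

$$
\sum_{n\ge0}f_k(n)\frac{x^n}{n!}=e^{y_kx}\Big(1-\frac{x}{\rho_sy_k}\Big)^k. \tag{17}
$$

The function $f_k$ is bounded, since it is $y_k^n$ times a polynomial in $n$. The right side $\Phi$ of (17) satisfies $(\rho_s-x/y_k)\Phi'=(\rho_s-x-\rho_c\omega_k)\Phi$. Comparing coefficients gives, with $\eta=0$,

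$$
Af_k+\omega_k(\rho_c-n)f_k=0,\qquad f_k(0)=1. \tag{18}
$$

By this recurrence, $f_k(n)$ is the value at $\omega_k$ of a polynomial that has degree at most $n$, does not depend on $k$, and equals 1 at zero. Let $b_k=\prod_{j\ne k}\omega_j/(\omega_j-\omega_k)$ and

$$
\psi(w,n)=\sum_kb_ke^{-\omega_kw}f_k(n).
$$

Lagrange interpolation gives $\psi(0,n)=1$ for all $n<\rho_c$.

Fix $w\ge0$. Put $Y(t)=\rho_ct-S(t)$ and $T=\inf\{t:Y(t)>w\}$. By (18), the process $\psi(w-Y(t),n_s(t))$, stopped at $T$, is a bounded martingale. If $T<\infty$, right continuity gives $n_s(T)<\rho_c$, so its final value is 1. If $T=\infty$, it tends to zero, because $Y(t)\to-\infty$. Hence $\Pr\{W>w\}=E[\psi(w,n_s)]$.

Setting $x=\rho_s$ in (17) gives $E[f_k(n_s)]=(-\omega_k)^ke^{-\rho_s(1-y_k)}$. Since $b_k$ has sign $(-1)^k$, integration over $w$ proves (16).

For the last assertion, let $B(c)$ be the mean fluid backlog at load $c$. By (3), it is convex, and hence continuous, on $(0,\rho_s)$. For $c\in(\rho_c,\rho_s)$, equations (3) and (4) give

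$$
E[W]\le\frac{v}{2(c-\rho_c)}+B(c).
$$

Letting $v\to0$ and then $c\downarrow\rho_c$ yields $\liminf\Delta\ge L_1-B$. Theorem 1(a) gives $\Delta\le L_1-B$ along the whole sequence. ∎

### B. Mean queue length bounds

We return to the exponential input (6).

**Theorem 2.** *For all $0<\rho_c<\rho_s$ and $r>0$,*

$$
L_1+rB\ \le\ L\ \le\ L_2-\frac{r\rho_c\theta_*}{1+\theta_*/r}, \tag{19}
$$

*where $\theta_*$ solves (15). For fixed $\rho_c$ and $\rho_s$, the weight $\alpha$ in (2) is nonincreasing in $r$, and*

$$
\lim_{r\to0}\alpha=1,\qquad\lim_{r\to\infty}\alpha=\alpha_*=\frac{B}{L_1}.
$$

*Proof.* Comparison with the fluid input gives $\Delta\le L_1-B$, and Theorem 1(b) gives $\Delta\ge\varphi(\theta_*)$. Substitution in (6) proves (19).

The exponent in (6) increases with $r$. By Theorem 1(a), $\Delta$ is nondecreasing in $r$, so $\alpha$ is nonincreasing. Theorem 1(b) gives $0<\Delta\le r\rho_c$, which proves the first limit. Since $v=2\rho_c/r$, Lemma 6 proves the second. ∎

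In particular, both strict inequalities in (1) hold. For $\rho_c\le1$, the sum (16) has one term, and $\alpha_*=e^{-(\rho_s-\rho_c)}$.

Theorem 2 also settles what a formula of type (2) can achieve. Multiplying $\lambda_s$ and $\mu_s$ by a common factor preserves $\lambda_c$ and the distribution of the service rate, while $r$ takes every positive value. Let $\hat\alpha$ be any weight determined by $\lambda_c$ and that distribution, such as the weight of [2]. Then the estimate $(1+r\hat\alpha)L_1$ has the following properties.

- It is a lower bound for every $r$ if and only if $\hat\alpha\le\alpha_*$.
- It is an upper bound for every $r$ if and only if $\hat\alpha\ge1$.
- Its ratio to $L$ tends to $\hat\alpha/\alpha_*$ as $r\to\infty$, so only $\hat\alpha=\alpha_*$ is asymptotically exact.

We next find how far $L$ can fall below $L_2$.

**Theorem 3.** *With the other rates fixed, $L_2-L$ is nondecreasing in $\lambda_c$ on the stability region. For every $\rho_s>0$,*

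$$
\sup_{0<\rho_c<\rho_s,\ r>0}\frac{L_2-L}{r}=\rho_s-\sum_{1\le k\le\rho_s}\Big(\sqrt{\rho_s/k}-1\Big). \tag{20}
$$

*Every stable system satisfies*

$$
0<L_2-L<|\zeta(1/2)|\,\frac{\sigma[\mu]}{\mu_s}, \tag{21}
$$

*and no smaller constant is valid for all systems.*

*Proof.* The exponent in (6) increases with $\rho_c$, so the first assertion follows from Theorem 1(a).

By Theorem 2, the supremum over $r$ in (20) is the fluid gap $L_1-B$. This gap is also nondecreasing in $\rho_c$, so it remains to let $\rho_c\uparrow\rho_s$. In this limit,

$$
\omega_0\to0,\qquad \frac1{\omega_k}\to\sqrt{\rho_s/k}-1\quad(1\le k<\rho_s).
$$

The latter limits are positive and distinct. Each term of (16) with $k\ge1$ contains the factor $\omega_0$ and tends to zero. The term with $k=0$ equals

$$
\frac{e^{-\rho_s\omega_0/(1+\omega_0)}}{\omega_0}\prod_{j\ge1}\Big(1-\frac{\omega_0}{\omega_j}\Big)^{-1}=L_1-\rho_s+\sum_{j\ge1}\frac1{\omega_j}+o(1).
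$$

This proves (20), where a term with $k=\rho_s$ contributes zero.

Put $x=\sqrt{\rho_s}$ and $m=\lfloor\rho_s\rfloor$. The right side of (20), divided by $x$, is

$$
x+\frac mx-\sum_{k=1}^m\frac1{\sqrt k}.
$$

This function is continuous, and its derivative $1-m/x^2$ is positive when $x^2$ is not an integer. It therefore increases strictly. Since $x+m/x-2\sqrt m\to0$, its limit is

$$
\lim_{m\to\infty}\Big(2\sqrt m-\sum_{k=1}^m\frac1{\sqrt k}\Big)=-\zeta(1/2).
$$

Finally, $r\sqrt{\rho_s}=\sigma[\mu]/\mu_s$. This proves (21) and the optimality of the constant. ∎

The constant $-\zeta(1/2)$ is known as the Milne extrapolation length for motion driven by Ornstein-Uhlenbeck noise [13], [14]. Theorem 3 shows that this asymptotic quantity bounds the P2P queue at every size and every stable load.

Table I compares (19) with (1) for one of the parameter sets used in [2].

**Table I.** Bounds for $\mu_c=50$, $\mu_s=5$ and $\lambda_s=10$, rounded to two decimals.

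| $\lambda_c$ | $L_1$ | Lower bound (19) | Upper bound (19) | $L_2$ |
|---:|---:|---:|---:|---:|
| 10 | 0.11 | 0.29 | 0.68 | 1.22 |
| 50 | 1.00 | 4.68 | 7.80 | 11.00 |
| 90 | 9.00 | 85.46 | 92.22 | 99.00 |

### C. General job sizes

With a constant service rate, (4) shows that the mean backlog depends on the input only through $\rho_c$ and $v$. The next theorem identifies the two extremes that these parameters allow in the P2P network.

**Theorem 4.** *Fix $0<\rho_c<\rho_s$ and $0<v<\infty$. Consider all compound Poisson inputs with load $\rho_c$ and variance rate $v$, with the arrival rate free to vary. Then*

$$
\inf E[W]=\frac{v}{2(\rho_s-\rho_c)}+B. \tag{22}
$$

*The maximum of $E[W]$ is attained when every job has size $v/\rho_c$.*

*Proof.* Every such input has $\Delta\le L_1-B$. By (5), the right side of (22) is a lower bound.

To approach it, superpose two independent Poisson streams. The first has jobs of size $\varepsilon$ and load $\rho_c-\varepsilon$. The second has jobs of size $v/\varepsilon-(\rho_c-\varepsilon)$ and load $\varepsilon$. For small $\varepsilon$, the superposition has the required load and variance rate. By Theorem 1(a), its gap is at least that of the first stream alone. That gap tends to $L_1-B$ by Lemma 6, which proves (22).

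For the maximum, put $b=v/\rho_c$. The probability measure $x\,\nu(dx)/\rho_c$ has mean $b$. The function $(1-e^{-\theta x})/x=\int_0^\theta e^{-tx}\,dt$ is convex in $x$. Jensen's inequality gives

$$
\varphi(\theta)\ge\frac{\rho_c}{b}\big(1-e^{-\theta b}\big).
$$

The right side is the exponent for jobs of constant size $b$. By Theorem 1(a), that input has the smallest gap, and hence the largest mean backlog. ∎

## V. Conclusion

For the Markovian P2P queue, the $M/M/1$ mean and the fluid mean add up to a lower bound on the mean queue length. Among convex combinations of $L_1$ and $L_2$ whose weight depends only on the job arrival rate and the service rate distribution, this is the best lower bound and $L_2$ is the best upper bound. The error of $L_2$ is less than $|\zeta(1/2)|\sigma[\mu]/\mu_s$, with an optimal constant.

Weights that also depend on $r$ can do better, as the upper bound in (19) shows. We do not claim that this upper bound is optimal. The proof uses identical servers with exponential lifetimes through the product form (9), and we leave open which other server processes satisfy the comparison theorem.
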